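# Does Distributed Newton Averaging Work Below the Effective Dimension?

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed Newton method GIANT averages directions that $m$ workers compute from $s=n/m$ samples each. Its guarantees require $s$ to exceed the effective dimension $d_{\rm eff}$, which can be close to $n$ when the spectrum decays slowly. We show that only the *total* sample size needs to exceed $d_{\rm eff}$, provided that workers may give their samples negative weights. Each worker finds its weights by a tuning-free convex program on its own data, so the communication is unchanged. For every data matrix, the local sample size is then governed by the trace of the *squared* ridge hat matrix, up to coherence and logarithmic factors. On some data, $O(\log n)$ samples per worker suffice while every nonnegative weighting needs $\Omega(n/\log n)$. We also prove that the new threshold is optimal among all averaging rules, up to logarithmic factors.

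## 1 Introduction

Given feature vectors $x_1,\dots,x_n\in\mathbb R^d$, convex twice differentiable losses $\ell_j$, and $\gamma>0$, consider

$$\min_{w\in\mathbb R^d}\ F(w):=\frac1n\sum_{j=1}^n \ell_j(x_j^Tw)+\frac\gamma2\|w\|^2 .$$

The Hessian at $w$ is $H=\frac1nA^TA+\gamma I$, where $A$ has rows $a_j=\sqrt{\ell_j''(x_j^Tw)}\,x_j$.

Sub-sampled Newton (SSN) builds an approximate Hessian from $s$ rows of $A$. GIANT [Wang et al., 2018] splits the rows among $m$ workers and averages their SSN directions. Li, Wang and Zhang [2019] showed that neither method needs $s\ge d$. For a contraction factor $\varepsilon$, SSN needs $\tilde O(\mu d_{\rm eff}/\varepsilon^2)$ rows and GIANT needs $\tilde O(\mu d_{\rm eff}/\varepsilon)$ rows per worker, where $\mu$ is the ridge coherence.

However, $d_{\rm eff}$ counts the small eigenvalues through their sum. For a covariance matrix with eigenvalues $j^{-3/4}$, it grows like $d^{1/4}/\gamma$ as $d\to\infty$, although only about $\gamma^{-4/3}$ eigenvalues exceed $\gamma$.

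### 1.1 Our contributions

In the bounds above, averaging improves the dependence on $\varepsilon$, but each worker must still approximate the Hessian by itself. We ask:

> *Can the average be a good Newton direction when every worker holds far fewer than $d_{\rm eff}$ samples?*

It can, and we determine how few samples suffice.

- Section 3 introduces *signed GIANT*. It converges fast once $n\ge\tilde O(\mu d_{\rm eff})$ and $s\ge\tilde O(d_\times)$, where $d_\times$ counts small eigenvalues through their squares. For Gaussian data with the spectrum above, $s=\tilde O(\gamma^{-4/3})$ suffices.
- Section 4 shows that nonnegative weights cannot achieve this, and that no averaging rule improves on it by more than logarithmic factors.
- Section 5 allows the local programs to be solved inexactly.

All proofs are in the appendices.

## 2 Notation and Preliminary

**Basic notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|x\|_H^2=x^THx$, and $\kappa(\cdot)$ for the condition number. The letter $c$ denotes a sufficiently large absolute constant, and $O(\cdot)$ hides only absolute constants. For a failure probability $\delta\in(0,\frac12)$, put $L=\log(n/\delta)$. The error of the $t$-th iterate is $\Delta_t=w_t-w^\star$.

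**Effective dimension and ridge coherence.** The ridge hat matrix is $P=A(A^TA+n\gamma I)^{-1}A^T$. Its diagonal entries are the ridge leverage scores, and

$$d_{\rm eff}=\operatorname{tr}P,\qquad \mu d_{\rm eff}=n\max_jP_{jj}.$$

**Cross dimension.** Our local sample size depends only on the off-diagonal entries of $P$:

$$d_\times=n\max_j\sum_{l\ne j}P_{jl}^2,\qquad \rho=n\max_{j\ne l}|P_{jl}| .$$

Both are at most $\mu d_{\rm eff}$, because $0\preceq P\preceq I$. Also $d_\times\le\rho^2$. When the rows of $P$ have comparable norms, $d_\times=O(\operatorname{tr}P^2)$.

**Random partition.** Let $2\le m\le n$ and $s=n/m$. Each sample is sent independently to a uniformly random worker. Worker $i$ holds the index set $S_i$ and the corresponding rows $A_i$.

## 3 Signed GIANT

### 3.1 Algorithm description

Worker $i$ forms $G_i=I+\frac1{n\gamma}A_iA_i^T$ and solves, once,

$$\Theta_i=\operatorname*{argmax}_{\Theta\text{ diagonal},\ 0\prec\Theta\prec G_i}\ \log\det(G_i-\Theta)+(m-1)\log\det\Theta. \tag{1}$$

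The objective is strictly concave and tends to $-\infty$ at the boundary, so the maximizer exists and is unique. Define

$$Q_i=\frac1\gamma\Big(I-\frac1{n\gamma}A_i^T(G_i-\Theta_i)^{-1}A_i\Big),\qquad Q=\frac1m\sum_{i=1}^mQ_i .$$

In each iteration the driver aggregates and broadcasts the gradient $g_t$. Worker $i$ returns $Q_ig_t$, and the driver sets $w_{t+1}=w_t-Qg_t$. The messages have the same number and size as in GIANT. The extra cost is the program (1), which has $|S_i|$ variables regardless of $d$.

GIANT corresponds to the choice $\Theta_i=(1-\frac1m)I$. In general, $Q_i$ inverts a local Hessian in which sample $j$ has weight $1/(1-\Theta_{jj})$ in place of $m$. The analysis shows that (1) typically finds

$$1-\Theta_{jj}\approx\frac{1-mP_{jj}}{m(1-P_{jj})},$$

although the worker never sees $P$. This is negative when $nP_{jj}>s$.

The program (1) comes from another field. After rescaling, it is the maximum-entropy construction of $m-1$ simultaneous knockoffs for the covariance $G_i$ [Gimenez and Zou, 2019]. Self-consistent diagonal corrections also appear in the adaptive TAP method [Opper and Winther, 2001].

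### 3.2 Our improved convergence bounds

**Bound for quadratic loss.** Here $A$ and $H$ do not depend on $w$.

**Theorem 1 (Global Convergence).** *Let $A$ be any matrix and $\varepsilon\in(0,\frac12]$. Assume one of the following:*

$$\text{(a)}\quad n\ge \frac{c\,\mu d_{\rm eff}L^{7}}{\varepsilon}\quad\text{and}\quad s\ge \frac{c\,d_\times L^{12}}{\varepsilon^2};$$

$$\text{(b)}\quad n\ge \frac{c\,\mu d_{\rm eff}L}{\varepsilon}\quad\text{and}\quad s\ge cL\Big(\frac{d_\times}{\varepsilon}+\frac{\rho}{\sqrt\varepsilon}\Big).$$

*Then, with probability at least $1-\delta$,*

$$(1-\varepsilon)H^{-1}\preceq Q\preceq(1+\varepsilon)H^{-1}. \tag{2}$$

*For quadratic losses, this gives $\|\Delta_t\|\le\varepsilon^t\sqrt{\kappa(H)}\,\|\Delta_0\|$ for all $t$ and all $w_0$.*

*Proof.* See Appendix B.3. ∎

Condition (a) places no separate restriction on pairs of samples, so it allows duplicates. Condition (b) is sharper when no pair is strongly correlated, as happens for random data.

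**Corollary 2 (Sub-Gaussian Data).** *Let the rows $a_j$ be i.i.d. with covariance $\Sigma$ and $\mathbb Ee^{u^Ta_j}\le e^{u^T\Sigma u}$ for all $u$. Put $d_p=\operatorname{tr}[\Sigma^p(\Sigma+\gamma I)^{-p}]$. Then (2) holds with probability at least $1-\delta$ if*

$$n\ge cL(d_1+L)/\varepsilon\qquad\text{and}\qquad s\ge cL^2(d_2+L)/\varepsilon .$$

*Proof.* See Appendix B.4. ∎

**Bound for non-quadratic loss.** Later iterates depend on the partition, so a bound for a fixed matrix does not apply to their Hessians [Hendrikx et al., 2020]. We therefore build $Q$ at $w_0$ and keep it.

**Theorem 3 (Local Convergence).** *Let $\nabla^2F$ be $M$-Lipschitz, let $w_0$ be independent of the partition, and put $H_0=\nabla^2F(w_0)$. Suppose that (a) or (b) holds at $w_0$ with $\varepsilon\le\frac14$, and that $3M\|\Delta_0\|_{H_0}\le\varepsilon\,\sigma_{\min}(H_0)^{3/2}$. With probability at least $1-\delta$, for all $t$,*

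$$\|\Delta_t\|_{H_0}\le(2\varepsilon)^t\|\Delta_0\|_{H_0}.$$

*Proof.* See Appendix B.5. ∎

### 3.3 Comparison with prior work

Li, Wang and Zhang [2019] require $s$ of order $\frac{\mu d_{\rm eff}}\varepsilon\log\frac{md_{\rm eff}}\delta$. Up to the argument of the logarithm, their condition implies (b).

Later work corrects the bias of the local inverses through determinantal weights [Dereziński and Mahoney, 2019], a rescaled ridge [Dereziński et al., 2020; Zhang and Pilanci, 2023; Romanov et al., 2024], or leverage-dependent weights [Niu et al., 2025]. The finite-sample guarantees in this line still need a sample or sketch size above $d_{\rm eff}$. The weights of Niu et al., $m/(1-mP_{jj})$ in our notation, are the closest to ours. They use global leverage scores and are analyzed only where they are positive.

Two works go below $d_{\rm eff}$ in a different model, where sketches are taken of the whole objective. LeJeune et al. [2022] allow a negative ridge for i.i.d. sketches in proportional asymptotics. The boundary of their admissible range is where the sketch size equals $d_2$, so that quantity already appears there. The recent preprint [Finite-Time, 2026] averages directions from sketches of a shared objective below the effective dimension.

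In our setting a worker sees only its own rows of an arbitrary matrix. The guarantee (2) is a non-asymptotic spectral bound, with no dependence on $\kappa(H)$.

## 4 Lower Bounds

### 4.1 Nonnegative weights

**Theorem 4.** *For $1\le D\le n$ and $\gamma=1$, there is a matrix $A$ with $\mu=1$, $D/2\le d_{\rm eff}\le D+1$ and $d_\times,\rho\le1$ that has the following property. Let*

$$\hat Q=\sum_i\alpha_i\big(\gamma_iI+A_i^TW_iA_i\big)^{-1},$$

*where $\alpha_i,\gamma_i>0$, $W_i\succeq0$, and each $A_i$ consists of at most $2s$ rows of $A$. Then $\kappa(H^{1/2}\hat QH^{1/2})\ge D/(8s)$, even if all these choices depend on the whole of $A$.*

*Proof.* See Appendix C.1. ∎

This covers SSN under any sampling scheme, GIANT, its positively reweighted variants, and the preconditioner of DiSCO [Zhang and Xiao, 2015]. For $D$ a small multiple of $n/\log n$, all of them need $s=\Omega(n/\log n)$ to reach a bounded condition number. By Theorem 1(b), signed GIANT needs $s=O(\log n)$.

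### 4.2 Arbitrary averaging rules

An *averaging rule* outputs $Q=\frac1m\sum_iQ_i(A_i)$, where the $Q_i$ are arbitrary measurable maps into symmetric matrices.

Fix $\gamma=1$ and $3\log(2m)\le s\le D_2\le D_1\le n/c$. Put $\sigma^2=D_2/D_1$ and $d=\lceil D_1^2/D_2\rceil$. Let $\mathcal F$ be the family of laws of

$$\sigma z+\sqrt\lambda\,\xi v,\qquad \|v\|=1,\qquad 0\le\lambda\le\lambda_0:=\tfrac14\sqrt{D_2/s},$$

where $z\sim N(0,I_d)$ and $\xi$ is an independent random sign. Every member meets the distributional assumption of Corollary 2, with $d_1=\Theta(D_1)$ and $d_2=\Theta(D_2)$.

**Theorem 5.** *Suppose that, for i.i.d. rows from every law in $\mathcal F$, an averaging rule satisfies $K^{-1}H^{-1}\preceq Q\preceq H^{-1}$ with probability at least $1-n^{-10}$. Then*

$$K\ge\frac{\sqrt{D_2/s}}{c\log^2n}.$$

*Conversely, if $s\ge c\log^3n$, a constant multiple of signed GIANT with an enlarged ridge attains $K=O(\sqrt{D_2/s}\,\log n)$.*

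*Proof.* See Appendix C.2. ∎

In particular, (2) with $\varepsilon=\frac12$ requires $s=\Omega(d_2/\log^4n)$ on this family. So Corollary 2 is optimal in $s$ up to logarithmic factors. The theorem concerns the averaged matrix itself and does not cover a data-dependent rescaling by the driver.

## 5 Inexactly Solving the Subproblems

**Corollary 6.** *Suppose the workers compute each diagonal entry of $\Theta_i$ to within $\varepsilon_0/m$, where $\varepsilon_0\le1/(24L^2)$. Then Theorem 1 holds with $\varepsilon+O(\varepsilon_0)$ in place of $\varepsilon$ in its conclusions.*

*Proof.* See Appendix B.3. ∎

## 6 Conclusion

With signed weights, averaging changes which dimension a worker must pay for. It suffices for the total sample size to exceed the trace of the ridge hat matrix, and for the local sample size to exceed the trace of its square, up to coherence and logarithmic factors. No averaging rule has a smaller local threshold, again up to logarithms. We have not optimized the logarithms in Theorem 1(a), and we do not know whether its factor $\varepsilon^{-2}$ is necessary.

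## A Random Partitions of the Hat Matrix

**Normalization.** Assume $A\neq0$. Replace $A,H,Q$ by $A/\sqrt{n\gamma},\,H/\gamma,\,\gamma Q$. Then $H=I+A^TA$ and $G:=I+AA^T=(I-P)^{-1}$. Both $H$ and $Q$ act as the identity on the kernel of $A$, so we may assume $d\le n$.

Put $\tau=\max_jP_{jj}$, which is at most $\frac12$ under our hypotheses. Let

$$\Lambda=\operatorname{diag}(1-P_{jj}),\qquad V=\Lambda^{-1/2}AH^{-1/2},$$

and let $C$ be the off-diagonal part of $VV^T=\Lambda^{-1/2}P\Lambda^{-1/2}$. Write $v_j$ and $c_j$ for the rows of $V$ and $C$. Then

$$(I-C)^{-1}=\Lambda^{1/2}G\Lambda^{1/2},\quad -2\tau I\preceq C\prec I,\quad \|V\|^2\le2,\quad\|v_j\|^2\le2\tau .$$

Moreover $\nu:=\max_j\|c_j\|^2\le4d_\times/n$ and $|C_{jl}|\le2\rho/n$.

**Heavy pairs.** Fix a threshold $\theta\ge0$ and write $j\sim l$ if $|C_{jl}|>\theta$. Let $b$ be the maximum degree of this graph. Split $C=C^{\rm h}+\bar C$, where $C^{\rm h}$ keeps the entries with $j\sim l$. Set $k=1$ if $b=0$, and $k=\lceil L\rceil$ otherwise. Define

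$$\eta=kL(\tau+m\nu)+(Lm\theta)^2+b/m .$$

In Lemmas 7–10 we assume $k^5\eta\le c_0$ for a small absolute constant $c_0$. Bounding row sums gives $\|C^{\rm h}\|\le\sqrt{b\nu}\le\eta$.

A *cluster* is a connected component of the graph restricted to one $S_i$. An index is *good* if its cluster is a singleton, and *bad* otherwise. Let $\Pi_i$ and $\Pi_{\rm b}$ be the coordinate projections onto $S_i$ and onto the bad indices. Put

$$T_i=m\Pi_i-I,\qquad R=m\sum_i\Pi_i\bar C\Pi_i,\qquad \Xi=R-\bar C .$$

**Lemma 7 (Random Partition).** *With probability at least $1-\delta$, the following hold for all $i$.*

1. *Every cluster has at most $k$ elements.*
2. *$\|R\|=O(1)$, $R\succeq-O(\sqrt\eta)I$, and each row of $R$ has norm $O(\sqrt\eta)$.*
3. *$\|CT_iC\|=O(\sqrt\eta)$.*
4. *$\|mC\Pi_i\Pi_{\rm b}C\|$ and $\|\Pi_{\rm b}V\|^2$ are $O(\eta)$.*
5. *$\|\frac1m\sum_iV^TT_iC^2T_iV\|$, $\|\Xi V\|^2$ and $\|V^T\Xi V\|$ are $O(\eta)$.*

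*Proof.* We use three standard tools. In the first two [Tropp, 2015], the $Y_j$ are independent matrices with dimensions at most $n^2$ and $\|Y_j\|\le\beta$.

- *Chernoff.* If $Y_j\succeq0$, then $\|\sum Y_j\|=O(\|\sum\mathbb EY_j\|+L\beta)$.
- *Bernstein.* If $\mathbb EY_j=0$, then $\|\sum Y_j\|=O(\sqrt{L\omega}+L\beta)$, where the variance $\omega$ is the larger of $\|\sum\mathbb EY_jY_j^T\|$ and $\|\sum\mathbb EY_j^TY_j\|$.
- *Decoupling* [de la Peña and Montgomery-Smith, 1995]. For independent $\pi_j$, an independent copy $\pi'$, and matrix-valued $h_{jl}$,
$$\mathbb P\Big(\Big\|\sum_{j\ne l}h_{jl}(\pi_j,\pi_l)\Big\|\ge u\Big)\le c\,\mathbb P\Big(c\Big\|\sum_{j\ne l}h_{jl}(\pi_j,\pi'_l)\Big\|\ge u\Big).$$

The first two fail with probability at most any fixed power of $\delta/n$, which pays for all union bounds below. Let $\pi_j$ be the worker of sample $j$ and $\chi_{ij}=\mathbf 1\{\pi_j=i\}$. Primes refer to the copy $\pi'$.

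*Part 1.* This is trivial if $b=0$. Otherwise the graph contains at most $n(4b)^k$ trees with $k$ edges. Each lies on a single worker with probability $m^{-k}$, and $n(4b/m)^k\le\delta/2$.

*Part 2.* We follow the random submatrix argument of Tropp [2008] and Chrétien and Darses [2012]. Let $Y$ be symmetric, with squared row norms at most $\nu$ and entries at most $\vartheta$ in absolute value. We claim

$$m\|\Pi_iY\Pi_i\|=O\big(\|Y\|+\sqrt{Lm\nu}+Lm\vartheta\big). \tag{3}$$

The diagonal contributes at most $m\vartheta$. For the off-diagonal part $Y_0$, decouple and put $Z=\sqrt m\,Y_0\Pi_i'$. Chernoff gives $\|Z\|^2=O(\|Y\|^2+Lm\nu)$, and shows that the squared row norms of $Z$ are $O(\nu+Lm\vartheta^2)$. Given $\pi'$, a second application yields $m\|\Pi_iZ\|^2=O(\|Z\|^2+Lm\nu+L^2m^2\vartheta^2)$. This proves (3).

Taking $Y=\bar C$ gives $\|R\|=O(1)$. The same row estimate bounds the squared row norms of $R$ by $O(m\nu+Lm^2\theta^2)=O(\eta)$.

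For the lower bound, let $\bar C_+$ be the spectral part of $\bar C$ above $\sqrt\eta$, and take $Y=\bar C-\bar C_+$. Since $\bar C\succeq-3\eta I$, we have $\|Y\|\le\sqrt\eta$. Since $Y^2\preceq\bar C^2$, its squared row norms are at most $\nu$. Since $0\preceq\bar C_+\preceq\bar C^2/\sqrt\eta$, its entries are at most $\theta+\nu/\sqrt\eta$. So (3) gives $m\Pi_i\bar C\Pi_i\succeq m\Pi_iY\Pi_i\succeq-O(\sqrt\eta)I$.

*Part 3.* Apply Bernstein to $\sum_j(m\chi_{ij}-1)c_jc_j^T$, with $\omega,\beta\le m\nu$.

*Part 4.* Assume $b>0$. The matrices $mC\Pi_i\Pi_{\rm b}C$ and $V^T\Pi_{\rm b}V$ are dominated by the following sums over ordered pairs:

$$m\sum_{j\sim l}\chi_{ij}\chi_{il}c_jc_j^T\qquad\text{and}\qquad\sum_{j\sim l}\mathbf 1\{\pi_j=\pi_l\}v_jv_j^T .$$

Decouple and put $n'_{ij}=\sum_{l:\,l\sim j}\chi'_{il}$. Chernoff gives $n'_{ij}=O(k)$ and

$$\Big\|\sum_jn'_{ij}c_jc_j^T\Big\|=\Big\|\sum_l\chi'_{il}\sum_{j:\,j\sim l}c_jc_j^T\Big\|=O(b/m+Lb\nu)=O(\eta).$$

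Given $\pi'$, Chernoff bounds the two decoupled sums by $O(\eta+Lkm\nu)$ and $O(b/m+Lk\tau)$. Both are $O(\eta)$.

*Part 5.* Stack the matrices $m^{-1/2}CT_iV$ vertically. The result is $\sum_j(\xi_j\otimes c_j)v_j^T$, where $\xi_j=m^{-1/2}(m\chi_{ij}-1)_{i\le m}$. The $\xi_j$ are independent and centered, with $\|\xi_j\|^2\le m$ and $\mathbb E\xi_j\xi_j^T\preceq I$. Bernstein with $\omega=O(\tau+m\nu)$ and $\beta^2\le2m\nu\tau$ gives the first bound. The same proof works with $\bar C$ in place of $C$.

For the other two bounds, decouple the expression

$$\Xi=\sum_{j\ne l}\big(m\mathbf 1\{\pi_j=\pi_l\}-1\big)\bar C_{jl}e_je_l^T .$$

Row $j$ of the decoupled $\Xi V$ is $z_j:=z_{\pi_j,j}$, where $z_{ij}$ is row $j$ of $\bar CT_i'V$. Bernstein gives

$$\|z_{ij}\|^2=O(Lm\nu\tau+L^2m^2\theta^2\tau)=O(\tau\eta).$$

Given $\pi'$, the $z_j$ are independent, and they are centered because $\sum_iT_i'=0$. By the first bound,

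$$\Big\|\sum_j\mathbb Ez_jz_j^T\Big\|=\Big\|\frac1m\sum_iV^TT_i'\bar C^2T_i'V\Big\|=O(\eta).$$

Chernoff now gives $\|\sum_jz_jz_j^T\|=O(\eta)$. Bernstein gives $\|\sum_jv_jz_j^T\|=O(\sqrt{L\tau\eta}+L\tau\sqrt\eta)=O(\eta)$. ∎

## B Convergence of Signed GIANT

Sections B.1 and B.2 are deterministic, and assume the conclusions of Lemma 7.

### B.1 Analysis of the local program

Fix $S=S_i$ and write $R_S=m\bar C_{SS}$. For $t\in[0,1]$, put $\Gamma_t=(I-tC)^{-1}\succ0$ and $N=t\sqrt m\,C_{S,:}$. For a diagonal matrix $E$ indexed by $S$, define

$$\Phi=I+E+tmC^{\rm h}_{SS},\qquad\Psi=(\Phi+tR_S)^{-1},\qquad B=\big(m(\Gamma_t)_{SS}-(m-1)I+E\big)^{-1}.$$

The matrix $\Phi$ is block diagonal along clusters. From $\Gamma_t=I+tC+t^2C\Gamma_tC$ we get

$$B^{-1}=\Psi^{-1}+N\Gamma_tN^T. \tag{4}$$

Call $E$ *regular* at $t$ if $\Phi\succeq I/(4k)$ and $|E_{jj}|\le1$ for all good $j$.

**Lemma 8.** *If $E$ is regular, then $0\prec\Psi\preceq8kI$, $\|N\|=O(1)$, and $W:=I-tC+N^T\Psi N\succeq\Omega(1)I$.*

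*Proof.* The first claim follows from Lemma 7(2). The second follows from $mC\Pi_iC=C^2+CT_iC$ and Lemma 7(3).

The principal submatrix of $\Psi^{-1}$ on the good indices is at most $c_1I$, where $c_1=2+\|R\|=O(1)$. In the formula $y^T\Psi y=\max_u(2u^Ty-u^T\Psi^{-1}u)$, restrict $u$ to the good indices. Together with Lemma 7(3,4), this gives

$$N^T\Psi N\succeq c_1^{-1}t^2mC\Pi_i(I-\Pi_{\rm b})C\succeq c_1^{-1}\big(t^2C^2-O(\sqrt\eta)I\big).$$

Finally, $1-x+x^2/c_1\ge3/(4c_1)$ for all $x\le1$. ∎

**Lemma 9 (Local Solution).** *At $t=1$, the matrix $E=(m-1)I-m\Lambda_{SS}\Theta_i$ satisfies*

$$\Phi\succeq I/(3k)\qquad\text{and}\qquad|E_{jj}|=O(k^2\eta)\le\tfrac12\ \text{ for all good }j. \tag{5}$$

*Proof.* Let $\Theta(t)$ solve (1) with $(\Gamma_t)_{SS}$ in place of $G_i$, and put $E(t)=(m-1)I-m\Theta(t)$. This path is continuous by the implicit function theorem. It starts at $E(0)=0$, and diagonal rescaling shows that $\Theta(1)=\Lambda_{SS}\Theta_i$. The optimality condition is

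$$B_{jj}=\frac{m-1}{m-1-E_{jj}},\qquad E_{jj}<m-1. \tag{6}$$

We show that a regular $E(t)$ satisfies the stronger bounds (5). The set of $t$ at which $E(t)$ is regular is then open, closed and nonempty, so it is all of $[0,1]$.

Let $X=\Phi^{-1}$ and $z=Xe_j$. The vector $z$ is supported on one cluster, so $\|z\|\le4k$ and $\|z\|_1\le4k^{3/2}$. The resolvent identity gives

$$\Psi e_j=z-t\Psi R_Sz,\qquad\Psi_{jj}=X_{jj}-tz^TR_Sz+t^2z^TR_S\Psi R_Sz .$$

By (4) and the Woodbury identity, $B=\Psi-\Psi NW^{-1}N^T\Psi$. The rows of $R_S$ and of $N$ have norm $O(\sqrt\eta)$. Hence Lemma 8 gives

$$|B_{jj}-X_{jj}|\le|z^TR_Sz|+O\big(k^2\eta\|z\|_1^2\big). \tag{7}$$

The right side is $O(\sqrt{k^5\eta})$, and so at most $\frac14$.

We claim that $B_{jj}\le2$. By (6), this is clear if $E_{jj}\le0$. Otherwise $B_{jj}>1$, so $X_{jj}\ge\frac34$. The equation $(\Phi X)_{jj}=1$ gives $(1+E_{jj})X_{jj}\le1+4km\sqrt\nu$. Therefore

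$$E_{jj}\le\tfrac13+6km\sqrt\nu\le\tfrac{m-1}2,$$

and (6) proves the claim. Thus $X_{jj}\le3$ for every $j$. Each cluster block of $X$ is positive definite with trace at most $3k$, so $\Phi\succeq I/(3k)$.

If $j$ is good, then $X_{jj}=1/(1+E_{jj})$, $z=X_{jj}e_j$ and $z^TR_Sz=0$. Now (7) gives $|B_{jj}-X_{jj}|=O(k^2\eta)$. By (6), the number $1$ lies between $B_{jj}$ and $X_{jj}$. Hence $|E_{jj}|/2\le|1-X_{jj}|=O(k^2\eta)$. ∎

### B.2 Analysis of the average

**Lemma 10 (Model Average).** *Suppose that each worker uses a diagonal $\Theta_i$ for which $E_i=(m-1)I-m\Lambda_{S_iS_i}\Theta_i$ is regular at $t=1$. Let $\zeta$ bound $|(E_i)_{jj}|$ over the good indices. Then*

$$\|H^{1/2}QH^{1/2}-I\|=O\big(\zeta+k^2(\eta+\zeta^2)\big).$$

*Proof.* Take $t=1$ and write $\Gamma=\Gamma_1$. Subscripts $i$ mark the matrices of Section B.1 for worker $i$. Let $E$ and $\Psi$ now denote the $n\times n$ block-diagonal matrices with blocks $E_i$ and $\Psi_i$.

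*Step 1: a variational formula.* Fix a unit vector $x$, and put $f=Vx$ and $p=\Gamma f$. Since $GA=AH$, we have $p=\Lambda^{1/2}AH^{1/2}x$ and $f^Tp=\|Ax\|^2$. The definition of $Q$ gives

$$x^TH^{1/2}QH^{1/2}x=1+f^Tp-\sum_ip_{S_i}^TB_ip_{S_i}.$$

By (4),

$$p_{S_i}^TB_ip_{S_i}=\min_q\ \|p_{S_i}-N_iq\|_{\Psi_i}^2+q^T(I-C)q .$$

Substitute $q=(p+y)/\sqrt m$ and use $(I-C)p=f$. The term $f^Tp$ cancels, leaving

$$x^TH^{1/2}QH^{1/2}x-1=-\sum_i\min_yJ_i(y), \tag{8}$$

$$J_i(y)=\|(f-Cy)_{S_i}\|_{\Psi_i}^2+\tfrac1m\big(2f^Ty+y^T(I-C)y\big).$$

*Step 2: the value at $y=-f$.* Put $h=f+Cf$, $f_{\rm b}=\Pi_{\rm b}f$, $u=f-f_{\rm b}$ and $a=(\Xi-C^{\rm h})f$. Then $(I+R)f=h+a$. A good index has no heavy neighbor on its own worker, so $\Psi^{-1}u=(I+E+R)u$. Therefore

$$r:=\Psi^{-1}u-h=Eu+a-(I+R)f_{\rm b}.$$

By Lemma 7, the quantities $\|f_{\rm b}\|^2$, $\|a\|^2$ and $|f^Ta|$ are $O(\eta)$. It follows that $\|r\|^2=O(\eta+\zeta^2)$. Using $\Psi h=u-\Psi r$,

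$$\sum_iJ_i(-f)=h^T\Psi h-f^Th=-f_{\rm b}^Th-u^Tr+r^T\Psi r .$$

Since $f^Tr=f^T(Eu+a)-f_{\rm b}^T(h+a)$, this equals

$$-f^T(Eu+a)+f_{\rm b}^T(a+r)+r^T\Psi r=O\big(\zeta+k(\eta+\zeta^2)\big).$$

*Step 3: the distance to the minimum.* The Hessian of $J_i$ is $2W_i/m$, and

$$\tfrac12\nabla J_i(-f)=-C\Pi_i\Psi h+\tfrac1mCf=-\tfrac1mCT_if+C\Pi_i(f_{\rm b}+\Psi r).$$

By Lemma 8,

$$0\le J_i(-f)-\min J_i=O\Big(\tfrac1m\|CT_if\|^2+\|\Pi_i(f_{\rm b}+\Psi r)\|^2\Big).$$

By Lemma 7(5), the sum of these gaps over $i$ is $O(k^2(\eta+\zeta^2))$. Substituting Steps 2 and 3 into (8) completes the proof. ∎

### B.3 Proofs of Theorem 1 and Corollary 6

Lemmas 7, 9 and 10 give $\|H^{1/2}QH^{1/2}-I\|=O(k^2\eta)$ with probability at least $1-\delta$, whenever $k^5\eta\le c_0$. It remains to choose $\theta$. Recall that $\tau=\mu d_{\rm eff}/n$ and $m\nu\le4d_\times/s$.

Under (b), take $\theta=2\rho/n$. Then $b=0$, $k=1$ and $\eta=O(\varepsilon/c)$.

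Under (a), choose $\theta$ so that $(Lm\theta)^2=\varepsilon/(\sqrt cL^5)$. Since $b\le\nu/\theta^2$, we get $b/m\le4\varepsilon/(\sqrt cL^5)$. Hence $k^5\eta=O(\varepsilon/\sqrt c)$.

In both cases (2) follows for large $c$. For quadratic losses $\Delta_{t+1}=(I-QH)\Delta_t$, so $\|\Delta_{t+1}\|_H\le\varepsilon\|\Delta_t\|_H$. This proves Theorem 1.

An error of $\varepsilon_0/m$ in $\Theta_i$ changes $E_i$ by at most $\varepsilon_0\le1/(12k)$. By (5), $E_i$ stays regular. Lemma 10 then applies with $\zeta=O(k^2\eta)+\varepsilon_0$, and $k^2\zeta=O(1)$. This proves Corollary 6. ∎

### B.4 Proof of Corollary 2

We return to the original scaling. Put $y_j=(\Sigma+\gamma I)^{-1/2}a_j$, with covariance $\Omega\preceq I$. Then $\operatorname{tr}\Omega=d_1$ and $\|\Omega\|_F^2=d_2$. The whitened Hessian is $\hat H=I-\Omega+\frac1n\sum_jy_jy_j^T$.

For $n\ge d_1+L$, the sub-Gaussian bounds of Koltchinskii and Lounici [2017] and Hsu et al. [2012] give

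$$\|\hat H-I\|=O\big(\sqrt{(d_1+L)/n}\big),\qquad\max_j\|y_j\|^2=O(d_1+L), \tag{9}$$

with failure probability at most any fixed power of $\delta/n$. On this event $\hat H\succeq I/2$, even after any two samples are deleted. In particular, $nP_{jj}=y_j^T\hat H^{-1}y_j=O(d_1+L)$.

Let $U$ be the inverse of $\hat H$ with samples $j$ and $l$ deleted, and let $Z=\frac1n[y_j\ y_l]^TU[y_j\ y_l]$. The corresponding $2\times2$ block of $P$ is $Z(I+Z)^{-1}$. Hence

$$n|P_{jl}|=\frac{n|Z_{12}|}{\det(I+Z)}\le|y_j^TUy_l| .$$

Condition on the other samples, and suppose $\|U\|\le2$. The matrix $Y=\Omega^{1/2}U\Omega^{1/2}$ has $\|Y\|\le2$ and $\|Y\|_F^2\le4d_2$. Let $g$ be a standard Gaussian vector. Applying the moment assumption twice gives, for $|t|\le\frac18$,

$$\mathbb Ee^{ty_j^TUy_l}\le\mathbb Ee^{\sqrt2\,t\,g^T\Omega^{1/2}Uy_l}\le\mathbb Ee^{2t^2\|Yg\|^2}\le e^{16t^2d_2}.$$

A union bound over pairs gives $\rho=O(\sqrt{Ld_2}+L)$, and so $d_\times\le\rho^2=O(L(d_2+L))$. Theorem 1(b), applied with $\delta/2$, finishes the proof. ∎

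### B.5 Proof of Theorem 3

Write $g_t=\bar H_t\Delta_t$, where $\bar H_t=\int_0^1\nabla^2F(w^\star+u\Delta_t)\,du$. Assume inductively that $\|\Delta_t\|_{H_0}\le\|\Delta_0\|_{H_0}$. Then

$$\|H_0^{-1/2}(\bar H_t-H_0)H_0^{-1/2}\|\le\frac{M(\|\Delta_0\|+\|\Delta_t\|)}{\sigma_{\min}(H_0)}\le\frac{2\varepsilon}3 .$$

We have $\Delta_{t+1}=(I-QH_0)\Delta_t-Q(\bar H_t-H_0)\Delta_t$. So (2) gives $\|\Delta_{t+1}\|_{H_0}\le2\varepsilon\|\Delta_t\|_{H_0}$. ∎

## C Proofs of the Lower Bounds

### C.1 Proof of Theorem 4

Take $d=n+1$, $v=e_{n+1}$, $\lambda=D/(2s)$ and $a_j=\sqrt D\,e_j+\sqrt\lambda\,v$. With $\beta=1+D/n\le2$,

$$P=\Big(1-\frac1\beta\Big)I+\frac{\lambda}{n\beta(\beta+\lambda)}\mathbf 1\mathbf 1^T,\qquad v^TH^{-1}v=\frac\beta{\beta+\lambda}\le\frac2\lambda .$$

The claims about $\mu,d_{\rm eff},d_\times,\rho$ follow from the first formula.

The projection of $v$ onto the span of any $r\le2s$ rows has squared norm $r\lambda/(D+r\lambda)\le\frac12$. On the orthogonal complement of that span, the $i$-th inverse acts as $1/\gamma_i$. With $\bar\alpha=\sum_i\alpha_i/\gamma_i$, we obtain $v^T\hat Qv\ge\bar\alpha/2$ and $\hat Q\preceq\bar\alpha I$.

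The largest eigenvalue of $H^{1/2}\hat QH^{1/2}$ is therefore at least $v^T\hat Qv/v^TH^{-1}v\ge\bar\alpha\lambda/4$. The smallest is at most $\bar\alpha\,\sigma_{\min}(H)=\bar\alpha$. ∎

### C.2 Proof of Theorem 5

For a single worker, the spike lies below the threshold of Baik, Ben Arous and Péché [2005]. We extend the usual second-moment computation (see Perry et al. [2018]) to complex $\lambda$. It shows that the expected output of any rule is nearly a low-degree polynomial in $\lambda$, which cannot follow $1/(1+\lambda)$.

Condition on the event that every worker has at most $2s$ rows. It has probability at least $1-me^{-s/3}\ge\frac12$, so the rule now fails with probability at most $2n^{-10}$. Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$, and write $\mathbb E_0$ for expectation under $\lambda=0$.

**Second moments.** The likelihood ratio of worker $i$'s data against $\lambda=0$ is

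$$\mathcal L_{\lambda,v}=\prod_{j\in S_i}e^{-\lambda/(2\sigma^2)}\cosh\big(\sqrt\lambda\,v^Ta_j/\sigma^2\big).$$

This is an entire function of $\lambda$. Let $v'$ be an independent copy of $v$ and put $Z=d(v^Tv')^2$. For complex $|\lambda|\le2\lambda_0$, Gaussian integration and $\sigma^4d\ge D_2$ give

$$\mathbb E_0\,\mathcal L_{\lambda,v}\overline{\mathcal L_{\lambda,v'}}=\cosh^{|S_i|}\big(|\lambda|\,v^Tv'/\sigma^2\big)\le e^{Z/4}.$$

The variable $\sqrt d\,v^Tv'$ is 1-sub-Gaussian, so $\mathbb Ee^{3Z/8}\le2$. Using $Z\le8e^{Z/8}$, we obtain

$$\mathbb E_0\big|\mathbb E_v\mathcal L_{\lambda,v}\big|^2\le2,\qquad\mathbb E_0\big\|\mathbb E_v[\mathcal L_{\lambda,v}vv^T]\big\|_F^2\le16/d. \tag{10}$$

**Truncation.** Draw an independent data set $A^0$ with $\lambda=0$, and split it by the same partition. Write $[Y]=Y$ if $\|Y\|\le1$, and $[Y]=0$ otherwise. Define

$$Y_i=\tfrac1m\big(Q_i(A_i)-Q_i(A_i^0)\big),\qquad\bar Q=[Q(A^0)]+\sum_i[Y_i].$$

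When $\lambda=0$, the matrix $Y_i$ is the difference of the rule's outputs on two data sets with $\lambda=0$. Both outputs lie between $0$ and $I$ except with probability $4n^{-10}$. By (10) and Cauchy–Schwarz, $\mathbb P(\|Y_i\|>1)=O(n^{-5})$ for every $\lambda\in[0,\lambda_0]$. Thus $\bar Q=Q$ except with probability $O(n^{-4})$, and $\|\bar Q\|\le m+1$ always.

By (9), $H$ is within a factor $2$ of $\Sigma+I$ except with probability $n^{-10}$. So $\phi(\lambda)=\mathbb E\,v^T\bar Qv$ satisfies

$$\phi(0)\ge\frac1{4K}-O(n^{-3}),\qquad|\phi(\lambda)|\le\frac2{1+\lambda}+O(n^{-3})\quad\text{on }[0,\lambda_0]. \tag{11}$$

**Polynomial approximation.** The formula

$$\phi(\lambda)=\mathbb E\,v^T[Q(A^0)]v+\sum_i\mathbb E_0\operatorname{tr}\big([Y_i]\,\mathbb E_v[\mathcal L_{\lambda,v}vv^T]\big)$$

extends $\phi$ to an entire function. Since $\|[Y_i]\|_F\le\sqrt d$, (10) gives $|\phi|\le1+4m$ on the disc $|\lambda|\le2\lambda_0$.

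Hence $|\lambda\phi(\lambda)|$ is at most $10n^2$ on this disc, and at most $3$ on $[0,\lambda_0]$ by (11). By Cauchy's estimates, its Taylor polynomial of degree $r=\lceil\log_2(10n^2)\rceil$ is bounded by $4$ on $[0,\lambda_0]$. The derivative of this polynomial at $0$ is $\phi(0)$.

Markov's inequality states that a polynomial $q$ of degree $r$ satisfies $|q'|\le(2r^2/\lambda_0)\max|q|$ on $[0,\lambda_0]$. So $\phi(0)\le8r^2/\lambda_0$. With (11), this gives $1/K=O(\log^2n/\lambda_0)$, which is the lower bound.

**The converse.** Run signed GIANT with ridge $\gamma'=c'\sqrt{D_2/s}\,\log n$, for a large constant $c'$. At this ridge, $d_1\le1+2D_1/\gamma'$ and $d_2\le1+2D_2/\gamma'^2$. So Corollary 2 applies, with $\varepsilon=\frac12$ and $\delta=n^{-10}$, to $H'=\frac1nA^TA+\gamma'I$. Since $H\preceq H'\preceq\gamma'H$, the matrix $\frac23Q$ attains $K=3\gamma'$. ∎
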